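\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand\e{\epsilon}
\newcommand\R{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Sparse Regression with Correlated Predictors\\ under Bounded Suppression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear model with $p$ predictors, $q$ nonzero coefficients, Gaussian noise of variance $\sigma^2$, and $n$ Gaussian design rows whose covariance $\Sigma$ is unknown and may be arbitrarily ill conditioned. In place of an eigenvalue condition, we assume that in every population submodel and for every response, the smallest squared $t$-statistic in a set of predictors is at most $L$ times the $F$-statistic of that set. This limits suppression but allows any amount of redundancy. For each fixed and known integer $L$, a block stepwise search has prediction error $O(\sigma^2q^L\log p/n)$ once $n\gtrsim q^L\log p$. It runs in time polynomial in $n$, $p$ and the logarithm of the signal-to-noise ratio. A second search removes the bias. If $n\gg q^{L^2+L}\log^2p$, every linear functional $a^\top\beta$ has an asymptotically normal estimator whose asymptotic variance is at most $\sigma^2a^\top\Sigma^{-1}a/n$, up to a factor arbitrarily close to one. Thresholding is sign consistent under a minimal signal condition on the same scale. We also show that bounded suppression is necessary for blocks of bounded size to capture a proportional share of the fit, and that the exponent in our block approximation bound must grow with $L$.
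\end{abstract}

\section{Introduction}

Strongly dependent predictors are common in genetic and financial data, and they are a main obstacle to sparse estimation. Consider
\[y=X\beta+\e,\]
where $X=(X_1,\dots,X_p)$ is an $n\times p$ design, $\e\sim N(0,\sigma^2I)$ with $\sigma>0$, and the support $S$ of $\beta$ has $q\geq1$ elements. We allow $p\gg n$.

The standard estimators penalize the squared loss. They include the Lasso \cite{tib}, the Elastic Net \cite{zh} and MCP \cite{mcp}. Yang and Yang \cite{yy} observe that these methods estimate coefficients poorly in groups of nearly equal predictors. They look for one procedure that is accurate under both weak and extreme correlation, has little shrinkage bias, and can repair a poor initial estimator. Their proposal, SACE, adds a Liu-type term \cite{liu} to the Elastic Net. Its error bound assumes a restricted eigenvalue condition \cite{brt}, and so becomes empty as the correlations approach one. The theory of bias removal by the debiased Lasso \cite{zz,vdg,jm} rests on conditions of the same kind.

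The difficulty is not only in the analysis. Best subset selection predicts well on every design \cite{rwy}, but separable penalties can have poor local minima on some designs \cite{zwj}, and the Lasso may need order $\sqrt p$ observations when the predictors form a random walk \cite{kkmr21}. Efficient methods that avoid eigenvalue conditions are known for particular models:
\begin{itemize}
\item predictors and response that are jointly walk-summable, with prediction error of order $\sigma^2\sqrt{q\log p/n}$ \cite{kkmm};
\item a known dependency graph of small treewidth \cite{kkmr21};
\item a few outlying eigenvalues, or a few latent factors \cite{kkmr23,kkmr24}.
\end{itemize}
Each of these results uses the form of its model. We ask which property of collinearity itself makes the problem tractable.

Two examples suggest an answer. First let $X_1,\dots,X_g$ be near copies of one variable. The $F$-statistic of the group may be huge while every $t$-statistic is small. This is \emph{redundancy}, the textbook symptom of collinearity. Next let $X_1+\dots+X_g$ be nearly zero, with no other near dependence. A response proportional to this sum is explained by the whole group and hardly at all by any proper subset, and every squared $t$-statistic is about $g$ times the $F$-statistic. This is \emph{suppression}. Both kinds of disagreement between $t$ and $F$ have long been known \cite{gl}. The smallest eigenvalue cannot tell them apart.

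We show that it is enough to bound the second. The \emph{suppression index} of a design is the smallest $L$ such that
\[\min_{j\in U}t_j^2\leq L\,F_U\]
for every submodel, every set $U$ of its predictors and every response. It does not depend on the scale of the predictors, and it is at most two for a group of near copies, however large or tight the group is.

Suppose that the rows of $X$ are independent $N(0,\Sigma)$, and that $\Sigma\succ0$ has index at most a fixed, known integer $L$. We construct two estimators, the Block Stepwise Estimator (BSE) and its adjusted version (ABSE). Neither uses $\Sigma$, $q$ or $\sigma$. They have the following properties.
\begin{itemize}
\item If $n\gtrsim q^L\log p$, the BSE has prediction error $O(\sigma^2q^L\log p/n)$. It may be started from any initial estimator with at most a small multiple of $n/\log p$ nonzero entries.
\item If $n\gg q^{L^2+L}\log^2p$, the ABSE of any functional $a^\top\beta$, sparse or dense, is asymptotically normal with negligible bias. Up to a factor arbitrarily close to one, its asymptotic variance is at most the classical least squares value $\sigma^2a^\top\Sigma^{-1}a/n$.
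\item If $n\gg q^{L^2+L}\log p$, thresholding the ABSE recovers all signs, provided that each nonzero coefficient is slightly more than $\sqrt{2\log p}+\sqrt{2\log q}$ classical standard errors from zero.
\end{itemize}
The running time is polynomial in $n$, $p^L$ and the logarithm of the signal-to-noise ratio. No constant depends on an eigenvalue of $\Sigma$. For several families, including both simulation designs of \cite{yy} at any within-group correlation, the powers $q^L$ and $q^{L^2+L}$ improve to the usual $q$ and $q^2$. We know of no earlier polynomial-time guarantee, for prediction or for inference, under a bound on suppression alone.

Several ingredients come from earlier work. The search is a block form of stepwise regression \cite{efr}. Its forward--backward version is analyzed under sparse eigenvalue conditions in \cite{foba}, and larger moves are studied in \cite{hm}. Das and Kempe \cite{dk08,dk11} connect suppressor variables with forward selection through the submodularity ratio. That ratio compares the joint fit with the gains from \emph{adding} single variables, and one pair of near copies already drives it to zero. Our index uses the losses from \emph{deleting} them, as in the definition of self-bounding functions \cite{blm}. The adjustment step follows the ideas of debiasing \cite{zz} and double selection \cite{bch}.

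Section 2 defines the index and the two estimators and states the main results. Section 3 gives families with bounded index. Section 4 uses a market index and its constituents to show that the exponent must depend on $L$. Section 5 discusses limitations. All proofs are in the supplementary material.

\section{Methodology and Main Results}

Throughout, $p\geq3$ and $\|\cdot\|$ is the Euclidean norm. We write $P_A$ for the orthogonal projection onto the span of the columns $X_A$, and $j$ for the set $\{j\}$. The predictors need not be standardized.

\subsection{The Suppression Index}

Let $C$ be a positive semidefinite $p\times p$ matrix whose principal submatrices $C_A$ with $|A|\leq s$ are invertible. It will be $X^\top X$ or $\Sigma$. For $f\in\R^p$ put
\[G_f(A)=f_A^\top C_A^{-1}f_A,\qquad G_f(U\mid T)=G_f(T\cup U)-G_f(T),\]
with $G_f(\emptyset)=0$. When $C=X^\top X$ and $f=X^\top y$, the quantity $G_f(U\mid T)$ is the extra sum of squares due to $U$ after $T$.

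The next two inequalities are required for all $f$ and all disjoint $T,U$ with $U\neq\emptyset$ and $|T\cup U|\leq s$. When $s$ is not mentioned, $s=p$. We say that $C$ has \emph{suppression index at most $L$} if
\begin{equation}\label{eq:index}
\min_{j\in U}G_f\big(j\mid (T\cup U)\setminus j\big)\leq L\,\frac{G_f(U\mid T)}{|U|}.
\end{equation}
Dividing by the residual mean square gives $\min_jt_j^2\leq LF_U$. The smallest valid $L$ lies between $1$ and $s$.

For an integer $m\geq1$ and a nondecreasing function $\alpha\geq1$, we say that $C$ has \emph{$m$-block constants $\alpha$} if
\begin{equation}\label{eq:block}
G_f(U\mid T)\leq\alpha(|U|)\max_{B\subseteq U,\ |B|\leq m}G_f(B\mid T).
\end{equation}
For fixed $m$, linear growth of $\alpha$ means that some block captures a proportional share of the fit, as it does in an orthogonal design.

\begin{thm}\label{thm:structure}
\begin{enumerate}
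\item[(a)] If \eqref{eq:index} holds with an integer $L$, then \eqref{eq:block} holds with $m=L$ and $\alpha(u)=u^L$.
\item[(b)] If \eqref{eq:block} holds with $\alpha(u)=cu$, then \eqref{eq:index} holds with $L=cm^2$.
\item[(c)] For an integer $L\geq2$ and $m=L-1$, no function $\alpha$ satisfies \eqref{eq:block} for all matrices of index at most $L$.
\end{enumerate}
\end{thm}

Thus a bounded index is necessary for linear block constants and sufficient for polynomial ones. Part (a) also bears on Question 2.2 of \cite{kkmr23}, which asks for natural ill-conditioned families in which a dictionary of polynomial size correlates with every sparse signal. Take an orthonormal basis for the span of each set of at most $L$ predictors. This gives at most $Lp^L$ features, and every nonzero $q$-sparse signal has squared correlation at least $1/(Lq^L)$ with one of them.

\subsection{BSE}

Both estimators use the same search. Given a criterion $\Phi$ on sets of predictors, a starting set $T$, a block size $m$ and a threshold $\lambda>0$, it proceeds as follows.
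\begin{enumerate}
\item \emph{Delete.} While some $j\in T$ has $\Phi(T\setminus j)\leq(1+\lambda)\Phi(T)$, remove such a $j$.
\item \emph{Add.} If some $B$ with $|B|\leq m$ has $\Phi(T\cup B)<(1+\lambda)^{-(m+1)}\Phi(T)$, add such a $B$ and return to Step 1. Otherwise stop.
\end{enumerate}
Choices among eligible moves are made by any fixed rule. Step 2 needs at most $p^m$ evaluations of $\Phi$.

For the BSE, the criterion is the residual sum of squares $R(T)=\|y-P_Ty\|^2$, and the search starts from the support of an initial estimator $\hat\beta^0$. Let $\hat T$ be the final set, let $\hat\beta$ be the least squares fit on $\hat T$, and put $\hat\sigma^2=R(\hat T)/n$. The method has three useful features.
\begin{itemize}
\item \emph{Little dependence on the start.} The initial estimator may be zero, or may depend on the data in any way. Only the size of its support is restricted.
\item \emph{No shrinkage.} The selected coefficients are fitted by least squares.
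\item \emph{Automatic size control.} The threshold is relative to the current residual. This keeps all intermediate models small, whatever the signal-to-noise ratio.
\end{itemize}

We first treat a fixed design.

\medskip\noindent\textbf{Condition (A).} For some $\kappa\geq440$, $L\geq1$, block size $m$ and function $\alpha$, put
\[\lambda=\frac{\kappa L\log p}{n},\qquad s=\frac{10n}{\kappa\log p},\qquad N=30Lq+16Lm\,\alpha(q).\]
On sets of size at most $s$, the matrix $X^\top X$ has invertible principal submatrices and satisfies \eqref{eq:index} and \eqref{eq:block}. Moreover $n\geq\kappa N\log p$, and $\hat\beta^0$ has at most $4s/5$ nonzero entries.
\medskip

By Theorem~\ref{thm:structure}(a), assumption \eqref{eq:block} follows from \eqref{eq:index} with $m=\lceil L\rceil$ and $\alpha(u)=u^m$. We keep it separate so that better block constants can be used when they are available. The search itself needs only $m$ and $\lambda$.

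\begin{thm}\label{thm:bse}
Under Condition (A), there is an event $\mathcal E$ of probability at least $1-2p^{-2}$ on which
\[|\hat T\cup S|\leq N,\qquad \|X(\hat\beta-\beta)\|^2\leq\kappa\sigma^2N\log p,\qquad \big|n\hat\sigma^2-\|\e\|^2\big|\leq\kappa\sigma^2N\log p.\]
On $\mathcal E$, the search visits only sets of size at most $s$ and makes at most $n\{1+\log(2\|y\|^2/(n\sigma^2))\}$ additions.
\end{thm}

\subsection{ABSE}

A small prediction error need not give accurate coefficients, since the BSE may choose one member of a correlated group in place of another. We therefore adjust it for each target $a^\top\beta$ with $a\neq0$.

Take $C=X^\top X$. Then $\sigma^2G_a(T)$ is the variance of the least squares estimator of the target in the model $T$. Run the same search with $\Phi(T)=1/G_a(T)$, where $1/0=\infty$, starting from a set that maximizes $G_a$ among sets of size at most $m$. This search looks for the predictors that inflate the variance most, since omitting them could bias the target. It does not use $y$. With $T_a$ the final set, define
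\[z_a=X_{T_a}(X_{T_a}^\top X_{T_a})^{-1}a_{T_a},\qquad \hat\theta_a=a^\top\hat\beta+z_a^\top(y-X\hat\beta).\]
We call $\hat\theta_a$ the ABSE.

\begin{thm}\label{thm:abse}
Assume Condition (A). For every $a\neq0$, the second search visits only sets of size at most $s$ and makes at most $m+n\log\alpha(s)$ additions. Furthermore,
\[\frac{\hat\theta_a-a^\top\beta}{\sigma\|z_a\|}=\xi_a+\delta_a,\qquad \xi_a=\frac{z_a^\top\e}{\sigma\|z_a\|}\sim N(0,1),\]
where, on $\mathcal E$ and simultaneously for all $a\neq0$,
\[|\delta_a|\leq\delta:=2\kappa\sqrt{mLN\alpha(N)}\;\frac{\log p}{\sqrt n}.\]
\end{thm}

The remainder is measured in standard errors of the target itself. The theorem therefore covers a well determined group total and a poorly determined contrast between near copies in the same way. When $p\to\infty$ and $\delta\to0$, the usual normal interval with standard error $\hat\sigma\|z_a\|$ has asymptotically exact coverage.

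For a Gaussian design, it suffices to make the assumptions on the population covariance.

\begin{thm}\label{thm:random}
Let the rows of $X$ be independent $N(0,\Sigma)$ with $\Sigma\succ0$, independent of $\e$. Fix $\eta\in(0,1/10]$, and put $\kappa=100/\eta^2$ and $s=10n/(\kappa\log p)$. Suppose that, on sets of size at most $s$, $\Sigma$ has suppression index at most an integer $L_0$ and $m$-block constants $\alpha_0$. The choice $m=L_0$, $\alpha_0(u)=u^{L_0}$ is always valid.

Define $\lambda$ and $N$ with $L=2L_0$ and $\alpha=2\alpha_0$. Assume that $n\geq\kappa N\log p$ and that $\hat\beta^0$ has at most $4s/5$ nonzero entries. Then, with probability at least $1-p^{-2}$, the design satisfies Condition (A) and
\[\|z_a\|^2\leq\frac{a^\top\Sigma^{-1}a}{(1-\eta)^2n}\qquad\text{for all }a\neq0.\]
Theorems~\ref{thm:bse} and~\ref{thm:abse} apply conditionally on such a design. With probability at least $1-3p^{-2}$,
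\[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\leq2\kappa\sigma^2\frac{N\log p}{n}.\]
\end{thm}

With the general choice of $m$ and $\alpha_0$, and with $L_0$ fixed, we have $N=O(q^{L_0})$ and $N\alpha(N)=O(q^{L_0^2+L_0})$. These are the orders quoted in the introduction.

If $\alpha_0(u)=cu$, with $c$, $m$ and $L_0$ fixed, then $N=O(q)$. The prediction error then has the best subset order $\sigma^2q\log p/n$. Also $\delta=O(q\log p/\sqrt n)$, the usual remainder for inference with a well-conditioned unknown covariance \cite{vdg,cg}.

We finally turn to variable selection. Write $\hat\theta_j$ and $z_j$ for the choice $a=e_j$, the $j$th coordinate vector, and define
\[\tilde\beta_j=\hat\theta_j\,\mathbf 1\big\{|\hat\theta_j|>(1+\eta)\hat\sigma\|z_j\|\sqrt{2\log p}\big\}.\]

\begin{cor}\label{cor:sign}
In the setting of Theorem~\ref{thm:random}, let $p\to\infty$ with $L_0,m,\eta$ fixed and $N\alpha(N)\log p=o(n)$. With probability tending to one, $\tilde\beta$ has no false positives and
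\[\|\tilde\beta-\beta\|^2\leq\frac{13\sigma^2\log p}{n}\sum_{j\in S}(\Sigma^{-1})_{jj}.\]
If, in addition,
\[|\beta_j|\geq(1+4\eta)\,\sigma\sqrt{(\Sigma^{-1})_{jj}/n}\,\big(\sqrt{2\log p}+\sqrt{2\log q}\big)\qquad\text{for all }j\in S,\]
then $P(\sign\tilde\beta=\sign\beta)\to1$.
\end{cor}

Under the last condition, a least squares or Liu refit on the support of $\tilde\beta$ equals the corresponding oracle estimator on $S$ with probability tending to one. This is the oracle property sought in \cite{yy}. The factor $\sqrt{2\log p}+\sqrt{2\log q}$ is the exact recovery threshold of the Gaussian sequence model \cite{bnst}.

\section{Examples}

The index is most easily bounded through partial correlations. Say that $\Sigma\succ0$ has property $\mathcal P(L)$ if
\[\Sigma_A^{-1}\preceq L\diag(\Sigma_A^{-1})\qquad\text{for every }A.\]
This bounds only the largest eigenvalue of each normalized precision matrix. Redundancy affects the smallest eigenvalue, which is left free.

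A covariance is \emph{walk-summable} if its inverse becomes diagonally dominant after a positive diagonal rescaling of the variables. This includes every covariance with nonnegative partial correlations \cite{kkmm}.

\begin{prop}\label{prop:examples}
Property $\mathcal P(L)$ implies that the suppression index is at most $L$. Moreover:
\begin{enumerate}
\item[(a)] If $\Sigma$ has unit diagonal and $\Sigma\succeq\phi I$ with $\phi>0$, then it has $\mathcal P(1/\phi)$ and $1$-block constants $u/\phi$.
\item[(b)] Let $\Sigma=\Sigma_0+\Lambda\Lambda^\top$, where $\Lambda$ is any $p\times h$ matrix and $h\geq0$. Suppose that $\Sigma_0\succ0$ is block diagonal with blocks of size at most $w$, or is walk-summable, in which case put $w=2$. With $m=w(h+1)$, the matrix $\Sigma$ has $\mathcal P(m)$ and $m$-block constants $\alpha(u)=u$.
\item[(c)] For $L\geq2$, property $\mathcal P(L)$ is preserved by rescaling or discarding variables, by joining independent collections, and by adjoining a copy of a variable with independent noise of any positive variance. Adding a positive semidefinite matrix of rank $h$ gives $\mathcal P(2L(h+1))$.
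\end{enumerate}
\end{prop}

\textbf{Example 1.} The first simulation design of \cite{yy} has groups $X_j=Z+\text{noise}$, independent of a block of uncorrelated or autoregressive predictors. The second has constant correlation $0.1$. Both have nonnegative partial correlations. Hence Theorem~\ref{thm:random} applies with $L_0=m=2$ and $\alpha_0(u)=u$, for every within-group noise variance $v>0$.

Consider a group of $g$ predictors with covariance $\mathbf 1\mathbf 1^\top+vI$, and let $a$ average its coefficients. Then $a^\top\Sigma^{-1}a=1/\{g(g+v)\}$. If the effects in the group are equal and $q\log p=o(\sqrt n)$, the ABSE estimates their common value with negligible bias and standard error at most $\sigma/\{(1-\eta)g\sqrt n\}$. This holds uniformly as $v\downarrow0$. Since $a$ may depend on $X$, the group can be chosen by clustering the design.

\textbf{Example 2.} Start from any correlation matrix with smallest eigenvalue at least $\phi$. Replace its variables by groups of noisy copies, replace those by subgroups, and continue to any depth with any positive noise variances. Then add $h$ common factors with arbitrary loadings. The index is at most $2(h+1)\max(2,1/\phi)$. The estimators are not given the groups, the hierarchy or the factors.

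\section{An Index and Its Constituents}

The designs in Proposition~\ref{prop:examples}(a) and (b) have linear block constants. Bounded suppression covers more than such designs. The following example is modeled on the index tracking application of \cite{yy}.

Take a binary tree with levels $0,\dots,H+1$, representing nested market sectors. Attach independent variables $Z_v\sim N(0,r^{\ell_v})$ to its nodes, where $\ell_v$ is the level of $v$. For each leaf $j$, let $W_j$ be the sum of the $Z_v$ on the path from the root to $j$. The market index $W_0$ is the average of all leaves. The predictors are $W_0$ and one leaf from each pair of sibling leaves, so that $p=2^H+1$.

\begin{prop}\label{prop:tree}
Let $k\geq2$ be an integer and $r=2^{1-k}$. For every $H\geq1$, this covariance has suppression index at most $2^{k+5}$. For every $m<p$, any $m$-block constants for it satisfy
\[\alpha(p)\geq\frac{(p-1)^k}{(2m)^{k+1}}.\]
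\end{prop}

The signal that witnesses the lower bound is the tracking error of the best portfolio of all available constituents. Small portfolios say very little about it. Hence the exponent in Theorem~\ref{thm:structure}(a) cannot be replaced by an absolute constant, even with a larger fixed block size. Theorem~\ref{thm:random} and Corollary~\ref{cor:sign} still apply to a design made of any number of independent markets of this kind.

\section{Discussions}

Eigenvalue conditions restrict redundancy and suppression together. For Gaussian designs, we have shown that a fixed bound on suppression alone permits prediction, bias removal and sign recovery in polynomial time. The required sample size is polynomial in $q$ and $\log p$. Beyond that sample size, collinearity enters the bounds for coefficients only through the classical standard errors.

The results have limits. The search examines up to $p^m$ blocks per step, so it is practical only for small $m$, and we have not tested it numerically. For a general design of index $L$, our prediction bound exceeds the best subset rate by a factor of order $q^{L-1}$. Proposition~\ref{prop:tree} restricts what blocks can capture, but it is not a lower bound for other algorithms. It also leaves the best exponent in Theorem~\ref{thm:structure}(a) between order $\log L$ and $L$. Some tractable designs, such as those with a few very small eigenvalues, have a large index, so our results do not contain those of \cite{kkmr21,kkmr23,kkmr24}.

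The main open question is whether time and sample size can both be polynomial in $L$, $q$ and $\log p$, apart from a fixed power of $p$ in the time. The known evidence for a computational gap in \cite{kkmr24} is based on one nearly exact dependence among about $q$ predictors, which has index of order $q$.

\appendix
\section*{Supplementary Material}

\section{Geometry and a Counting Lemma}

Fix $A$ with $|A|\leq s$. Realize $C_A$ as the Gram matrix of linearly independent vectors $x_j$, $j\in A$; for $C=X^\top X$, use the columns of $X$. For $T\subseteq A$, let $P_T$ project onto the span of $x_T$. Every $f_A$ has the form $f_j=\langle x_j,r\rangle$ for some vector $r$, and then $G_f(T)=\|P_Tr\|^2$.

Let $w_j$ be the unit vector in the direction of $x_j-P_{A\setminus j}x_j$. It is orthogonal to $x_i$ for all $i\in A\setminus j$, and
\[G_f(j\mid A\setminus j)=\langle r,w_j\rangle^2.\]
The $w_j$ form the normalized dual basis, so their Gram matrix is $C_A^{-1}$ rescaled to unit diagonal.

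\begin{lem}\label{lem:count}
Assume \eqref{eq:index}.
\begin{enumerate}
\item[(i)] For every vector $r$ and $\theta>0$, at most $L\|r\|^2/\theta$ indices $j\in A$ satisfy $\langle r,w_j\rangle^2\geq\theta$.
\item[(ii)] If $\Pi$ is an orthogonal projection of rank $h$, at most $13Lh$ indices $j\in A$ satisfy $\|\Pi w_j\|^2>1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $U$ be the set of these indices. If $U$ is nonempty, apply \eqref{eq:index} with $T=A\setminus U$ and use $G_f(U\mid T)\leq\|r\|^2$.

For (ii), let $J$ be the set of these indices and let $g$ be a standard Gaussian vector in the range of $\Pi$. By (i), the $i$th largest of the numbers $|\langle g,w_j\rangle|$ is at most $\|g\|\sqrt{L/i}$. Hence
\[\sum_{j\in J}|\langle g,w_j\rangle|\leq2\|g\|\sqrt{L|J|}.\]
Each term on the left has mean $\sqrt{2/\pi}\,\|\Pi w_j\|\geq1/\sqrt\pi$, and $E\|g\|\leq\sqrt h$. Taking expectations gives $|J|\leq4\pi Lh\leq13Lh$.
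\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}

(a) If $|U|\leq L$, take $B=U$. If $|U|=i>L$, choose $j$ attaining the minimum in \eqref{eq:index}. Then
\[G_f(U\setminus j\mid T)=G_f(U\mid T)-G_f\big(j\mid(T\cup U)\setminus j\big)\geq(1-L/i)\,G_f(U\mid T).\]
Start from $|U|=u$ and repeat until $L$ elements remain. The fraction of $G_f(U\mid T)$ retained is at least
\[\prod_{i=L+1}^u\frac{i-L}{i}=\binom uL^{-1}\geq u^{-L}.\]

(b) Put $A=T\cup U$ and $\theta=\min_{j\in U}\langle r,w_j\rangle^2$. Let $v=\sum_{j\in U}\pm w_j$, with the signs chosen so that each term has a nonnegative inner product with $r$. Since $v$ lies in the range of $P_A-P_T$, the Cauchy--Schwarz inequality gives
\[|U|^2\theta\leq\langle r,v\rangle^2\leq G_f(U\mid T)\,\|v\|^2.\]
If $B\subseteq U$ and $j\in U\setminus B$, then $P_{T\cup B}w_j=0$. Thus $\|P_{T\cup B}v\|\leq|B|$. Applying \eqref{eq:block} with $v$ in place of $r$ yields $\|v\|^2\leq c|U|m^2$. Therefore $\theta\leq cm^2G_f(U\mid T)/|U|$.

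(c) Let $C=I-(1-\gamma)\mathbf 1\mathbf 1^\top/L$ be of order $L$, with $0<\gamma<1$. Its index is at most $L$, because the left side of \eqref{eq:index} never exceeds $G_f(U\mid T)$. Adjoining independent variables does not change this, since $C$ has $\mathcal P(L)$ and Proposition~\ref{prop:examples}(c) applies. For $f=\mathbf 1$ and $|B|=b$,
\[G_f(B)=\frac{b}{1-(1-\gamma)b/L}.\]
This equals $L/\gamma$ for $b=L$ and is at most $L^2$ for $b<L$. So \eqref{eq:block} with $m=L-1$ forces $\alpha(L)\geq1/(L\gamma)$, and $\gamma$ can be arbitrarily small. \qed

\section{Proof of Theorem~\ref{thm:bse}}

Condition (A) gives
\begin{equation}\label{eq:sizes}
s=10L/\lambda,\qquad N\leq s/10,\qquad m\,\alpha(q)\lambda\leq1/16.
\end{equation}
Write $G=G_{X^\top y}$, so that $G(U\mid T)=R(T)-R(T\cup U)$.

\emph{Step 1: the noise.} Let $\mathcal E$ be the event that $3n\sigma^2/4\leq\|\e\|^2\leq3n\sigma^2/2$ and
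\[\|P_A\e\|^2\leq11\sigma^2|A|\log p\qquad\text{for all }|A|\leq s.\]
We use the following bounds of Laurent and Massart \cite{lm}: each of the events $\chi^2_k\geq k+2\sqrt{kx}+2x$ and $\chi_k^2\leq k-2\sqrt{kx}$ has probability at most $e^{-x}$.

For $|A|=k$, take $x=3k\log p$ and note that $k+2\sqrt{kx}+2x\leq2k+3x\leq11k\log p$. There are at most $p^k$ such sets. For $\|\e\|^2$, take $x=n/64$, which exceeds $100\log p$. Hence
\[P(\mathcal E^c)\leq\sum_{k\geq1}p^{-2k}+2p^{-100}\leq2p^{-2}.\]
We work on $\mathcal E$ from now on. Since $11s\log p\leq n/4$, whenever $A=T\cup S$ has size at most $s$,
\begin{equation}\label{eq:lower}
R(T)\geq R(A)=\|\e\|^2-\|P_A\e\|^2\geq n\sigma^2/2.
\end{equation}

\emph{Step 2: the size of a set that admits no deletion.} Suppose that $T$ admits no deletion and that $A=T\cup S$ has size at most $s$. Put $\Pi=P_A-P_T$, which has rank at most $q$, and $\zeta=P_Ty-X\beta$. Then $\zeta=P_A\e-\Pi y$, so
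\begin{equation}\label{eq:zeta}
\|\zeta\|^2\leq22\sigma^2|A|\log p+2G(S\mid T).
\end{equation}

Let $w_j$ be the normalized dual basis for $A$, and let $j\in T\setminus S$. The vector $P_Tw_j$ is nonzero, lies in the span of $X_T$, and is orthogonal to $X_{T\setminus j}$. Also $w_j$ is orthogonal to $X\beta$. Therefore
\[G(j\mid T\setminus j)=\frac{\langle y,P_Tw_j\rangle^2}{\|P_Tw_j\|^2}=\frac{\langle\zeta,w_j\rangle^2}{1-\|\Pi w_j\|^2}.\]
The left side exceeds $\lambda R(T)$. So either $\|\Pi w_j\|^2>1/2$ or $\langle\zeta,w_j\rangle^2\geq\lambda R(T)/2$. Lemma~\ref{lem:count} gives
\[|T|\leq q+13Lq+\frac{2L\|\zeta\|^2}{\lambda R(T)}.\]
Insert \eqref{eq:zeta}, and use \eqref{eq:lower} in the noise term, to get
\[|T|\leq14Lq+\frac{88}{\kappa}(|T|+q)+\frac{4L\,G(S\mid T)}{\lambda R(T)}.\]
As $88/\kappa\leq1/2$,
\begin{equation}\label{eq:T}
|T|\leq29Lq+\frac{8L\,G(S\mid T)}{\lambda R(T)}.
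\end{equation}

\emph{Step 3: the path.} The starting set satisfies $|T\cup S|\leq s$, and deletions preserve this. At the end of a deletion phase, \eqref{eq:T} and $G(S\mid T)\leq R(T)$ give $|T|\leq29Lq+4s/5$. After the next addition,
\[|T\cup B\cup S|\leq29Lq+q+m+4s/5\leq N+4s/5\leq s.\]
By induction, every visited set satisfies $|T\cup S|\leq s$.

The potential $R(T)(1+\lambda)^{|T|}$ does not increase at a deletion, and it falls by a factor of at least $1+\lambda$ at an addition. It starts below $\|y\|^2(1+\lambda)^s$ and stays above $n\sigma^2/2$. Since $s\leq n$ and $1/\log(1+\lambda)\leq2/\lambda\leq n$, the bound on the number of additions follows.

\emph{Step 4: the final set.} No addition is possible at $\hat T$, so for all $|B|\leq m$,
\[G(B\mid\hat T)\leq\{1-(1+\lambda)^{-(m+1)}\}R(\hat T)\leq2m\lambda R(\hat T).\]
By \eqref{eq:block} with $U=S\setminus\hat T$,
\[G(S\mid\hat T)\leq2m\,\alpha(q)\lambda R(\hat T),\]
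which is also true if $S\subseteq\hat T$. Now \eqref{eq:T} gives $|\hat T\cup S|\leq N$.

By \eqref{eq:sizes}, $G(S\mid\hat T)\leq R(\hat T)/8$. Hence $R(\hat T)\leq\frac87R(\hat T\cup S)\leq2n\sigma^2$, and
\[G(S\mid\hat T)\leq4\kappa mL\,\alpha(q)\sigma^2\log p\leq\tfrac14\kappa\sigma^2N\log p.\]
Then \eqref{eq:zeta} gives $\|X(\hat\beta-\beta)\|^2\leq(22+\kappa/2)\sigma^2N\log p\leq\kappa\sigma^2N\log p$. Finally,
\[R(\hat T)-\|\e\|^2=G(S\mid\hat T)-\|P_{\hat T\cup S}\e\|^2,\]
and both terms on the right lie between $0$ and $\kappa\sigma^2N\log p$. \qed

\section{Proof of Theorem~\ref{thm:abse}}

The starting set has $G_a>0$, and every move preserves this. If $|T|\leq s$ and $T$ admits no deletion, then for all $j\in T$,
\[G_a(j\mid T\setminus j)>\frac{\lambda}{1+\lambda}G_a(T)\geq\frac\lambda2G_a(T).\]
Apply \eqref{eq:index} to the whole of $T$, with an empty conditioning set. It gives $|T|\leq2L/\lambda=s/5$. Since $m\leq s/10$, induction shows that all visited sets have size at most $s$, and that $|T_a|\leq s/5$.

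By \eqref{eq:block}, the value of $G_a$ on any such set is at most $\alpha(s)$ times its starting value. The potential $G_a(T)(1+\lambda)^{-|T|}$ never decreases, and it grows by a factor of at least $1+\lambda$ at each addition. So there are at most $m+n\log\alpha(s)$ additions.

At the end, for every $|B|\leq m$,
\[G_a(B\mid T_a)\leq\{(1+\lambda)^{m+1}-1\}G_a(T_a)\leq4m\lambda\|z_a\|^2.\]
Here we used $\|z_a\|^2=G_a(T_a)$ and $(m+1)\lambda\leq1$.

On $\mathcal E$, put $\Delta=\hat\beta-\beta$ and $A=T_a\cup\hat T\cup S$. Then $|A\setminus T_a|\leq N$ and $|A|\leq s$. Let $z'=X_A(X_A^\top X_A)^{-1}a_A$. Since $X_A^\top z'=a_A$, we have $P_{T_a}z'=z_a$ and $a^\top\Delta=z'^\top X\Delta$. Consequently
\[\hat\theta_a-a^\top\beta=z_a^\top\e+(z'-z_a)^\top X\Delta.\]
By \eqref{eq:block},
\[\|z'-z_a\|^2=G_a(A\setminus T_a\mid T_a)\leq4m\lambda\,\alpha(N)\|z_a\|^2.\]
The Cauchy--Schwarz inequality and Theorem~\ref{thm:bse} give $\delta_a^2\leq4m\lambda\,\alpha(N)\,\kappa N\log p=\delta^2$. The vector $z_a$ depends only on $X$ and $a$, so $\xi_a$ is standard normal. \qed

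\section{Proofs of Theorem~\ref{thm:random} and Corollary~\ref{cor:sign}}

\emph{Proof of Theorem~\ref{thm:random}.} The singular values of an $n\times k$ standard Gaussian matrix, $k\leq n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. Apply this to $X_A\Sigma_A^{-1/2}$ for the at most $p^s$ sets of size $\min(\lfloor s\rfloor,p)$, with $t=2\sqrt{s\log p}$. Since $3\sqrt{s\log p}\leq\eta\sqrt n$, with probability at least $1-2p^{-s}\geq1-p^{-2}$,
\begin{equation}\label{eq:iso}
(1-\eta)^2\Sigma_A\preceq X_A^\top X_A/n\preceq(1+\eta)^2\Sigma_A\qquad\text{for all }|A|\leq s.
\end{equation}

Write $C_{U\mid T}=C_U-C_{UT}C_T^{-1}C_{TU}$. Its quadratic form is that of $C_{T\cup U}$ minimized over the coordinates in $T$. So \eqref{eq:iso} also holds for the corresponding Schur complements.

Put $A=T\cup U$. In terms of $b=(C_A^{-1}f_A)_U$, inequality \eqref{eq:index} reads
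\[|U|\min_{j\in U}b_j^2\,C_{j\mid A\setminus j}\leq L\,b^\top C_{U\mid T}\,b\qquad\text{for all }b\in\R^U.\]
In terms of $g=f_U-C_{UT}C_T^{-1}f_T$, inequality \eqref{eq:block} reads
\begin{equation}\label{eq:schur}
g^\top C_{U\mid T}^{-1}\,g\leq\alpha(|U|)\max_{B\subseteq U,\ |B|\leq m}g_B^\top C_{B\mid T}^{-1}\,g_B\qquad\text{for all }g\in\R^U.
\end{equation}
Both pass from $\Sigma$ to $X^\top X$ at the cost of a factor $(1+\eta)^2/(1-\eta)^2\leq2$. This proves Condition (A).

By \eqref{eq:iso},
\[(1-\eta)^2n\|z_a\|^2\leq a_{T_a}^\top\Sigma_{T_a}^{-1}a_{T_a}\leq a^\top\Sigma^{-1}a.\]
The prediction bound follows from Theorem~\ref{thm:bse} and \eqref{eq:iso} with $A=\hat T\cup S$. \qed

\medskip
\emph{Proof of Corollary~\ref{cor:sign}.} Put $\tau=\sqrt{2\log p}$. The assumptions give $\delta=o(\tau)$, and Theorem~\ref{thm:bse} gives $\hat\sigma/\sigma\to1$ in probability. By the Gaussian tail bound and a union bound, with probability tending to one,
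\[\max_{j\leq p}|\xi_j|\leq\tau,\qquad\max_{j\in S}|\xi_j|\leq\sqrt{2\log q}+\eta\tau/2.\]

Let $\tau_j=(1+\eta)\hat\sigma\|z_j\|\tau$ be the threshold. With probability tending to one, $|\hat\theta_j-\beta_j|\leq\tau_j$ for all $j$. Then $\tilde\beta_j=0$ off $S$ and $|\tilde\beta_j-\beta_j|\leq2\tau_j$ on $S$. The first claim follows from the bound on $\|z_j\|$, because $8(1+\eta)^2/(1-\eta)^2<12$.

Under the signal condition, use $(1+4\eta)(1-\eta)\geq1+2\eta$. For $j\in S$ we obtain
\[\frac{\sign(\beta_j)\hat\theta_j}{\sigma\|z_j\|}\geq(1+2\eta)(\tau+\sqrt{2\log q})-|\xi_j|-\delta\geq(1+3\eta/2-o(1))\tau.\]
With probability tending to one, this exceeds $(1+\eta)\tau\hat\sigma/\sigma$ for all $j\in S$. \qed

\section{Proof of Proposition~\ref{prop:examples}}

Property $\mathcal P(L)$ says that $\sum_{j\in A}w_jw_j^\top\preceq LI$ for every $A$. Take $A=T\cup U$ and evaluate this quadratic form at $(P_A-P_T)r$. It follows that $\sum_{j\in U}\langle r,w_j\rangle^2\leq L\,G_f(U\mid T)$, which implies \eqref{eq:index}.

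(a) We have $\Sigma_A^{-1}\preceq I/\phi$ and $(\Sigma_A^{-1})_{jj}\geq1$, which give $\mathcal P(1/\phi)$. Also $\Sigma_{U\mid T}\succeq\phi I$ and $\Sigma_{j\mid T}\leq1$, which give \eqref{eq:schur} with $m=1$ and $\alpha(u)=u/\phi$.

(b) A matrix has \emph{factor width} at most $m$ if it is a sum of terms $vv^\top$ in which each $v$ has at most $m$ nonzero entries \cite{bcpt}.

Every $(\Sigma_{0,A})^{-1}$ has factor width at most $w$. This is clear in the block diagonal case. In the walk-summable case, rescale so that $\Sigma_0^{-1}$ is diagonally dominant. Its Schur complements, which are the matrices $(\Sigma_{0,A})^{-1}$, are again diagonally dominant \cite{cm}. Such a matrix is a nonnegative combination of the terms $(e_i\pm e_j)(e_i\pm e_j)^\top$ and $e_ie_i^\top$.

Write $(\Sigma_{0,A})^{-1}=K^\top K$, where each row of $K$ has at most $w$ nonzero entries. For $h\geq1$ and $x\in\R^A$, put
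\[M=\begin{pmatrix}K\Lambda_A\\ I_h\end{pmatrix},\qquad\chi=\begin{pmatrix}Kx\\0\end{pmatrix},\]
where $\Lambda_A$ consists of the rows of $\Lambda$ indexed by $A$. The Woodbury and Cauchy--Binet formulas, used as in volume sampling \cite{drvw}, give
\[x^\top\Sigma_A^{-1}x=\min_z\|\chi-Mz\|^2=\frac{\det([M,\chi]^\top[M,\chi])}{\det(M^\top M)}=\sum_{|J|=h+1}\frac{\det([M,\chi]_J)^2}{\det(M^\top M)},\]
where $J$ runs over sets of rows. Each determinant in the last numerator is a linear form in at most $m=w(h+1)$ coordinates of $x$. So $\Sigma_A^{-1}$ has factor width at most $m$. Since $vv^\top\preceq m\diag(vv^\top)$ for $m$-sparse $v$, property $\mathcal P(m)$ follows.

The matrix $\Sigma_{U\mid T}^{-1}$ is a principal submatrix of $\Sigma_{T\cup U}^{-1}$. Hence it equals $\sum_iv_iv_i^\top$, with $v_i$ supported on some $B_i\subseteq U$ of size at most $m$. By the Cauchy--Schwarz inequality,
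\[(v_i^\top g)^2\leq(v_i^\top\Sigma_{U\mid T}\,v_i)\;g_{B_i}^\top\Sigma_{B_i\mid T}^{-1}\,g_{B_i}.\]
The first factors on the right sum to $\operatorname{tr}(\Sigma_{U\mid T}\Sigma_{U\mid T}^{-1})=|U|$, the trace identity behind Foster's theorem on effective resistances. Summing over $i$ proves \eqref{eq:schur} with $\alpha(u)=u$.

(c) Rescaling, discarding and joining independent collections are immediate. The symmetric matrices $M$ with $M\preceq L\diag(M)$ form a convex cone that is closed under padding with zeros. Below, $\Theta^A$ denotes $\Sigma_A^{-1}$, padded where needed.

Let $j'$ be a copy of $j$ with noise variance $v$, and let $A$ be a set of old variables containing $j$. The precision matrix of $A\cup j'$ is
\[\Theta^A+(e_j-e_{j'})(e_j-e_{j'})^\top/v,\]
which lies in the cone because $L\geq2$. If $j'$ replaces $j$, the Sherman--Morrison formula gives the precision matrix
\[(\Sigma_A+ve_je_j^\top)^{-1}=(1-t)\Theta^A+t\,\Theta^{A\setminus j},\qquad t=\frac{v\Theta^A_{jj}}{1+v\Theta^A_{jj}}.\]
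This also lies in the cone.

Finally, add $\Lambda\Lambda^\top$ of rank $h$. We may take the $w_j$ to be the normalized columns of $\Sigma_A^{-1/2}$. Put $M=\Sigma_A^{-1/2}\Lambda_A$ and $Q=(I+MM^\top)^{-1/2}$. The new precision matrix is $\Sigma_A^{-1/2}Q^2\Sigma_A^{-1/2}$, so its normalized form is the Gram matrix of the vectors $w_j'=Qw_j/\|Qw_j\|$.

Let $\Pi$ project onto the column space of $M$. Then $\sum_j\|\Pi w_j\|^2\leq Lh$ and $\|Qw_j\|^2\geq1-\|\Pi w_j\|^2$. Hence $\|Qw_j\|^2\geq1/2$ for all but at most $2Lh$ indices, and
\[\sum_jw_j'w_j'^\top\preceq2Lh\,I+2Q\Big(\sum_jw_jw_j^\top\Big)Q\preceq2L(h+1)I.\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:tree}}

Note that $r\leq1/2$. The leaves arise by repeatedly taking noisy copies, so they have $\mathcal P(2)$ by Proposition~\ref{prop:examples}(c). It remains to consider $W_0$ together with a nonempty set $B$ of available leaves. Put
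\[d(B)=\Var(W_0\mid W_B),\qquad d_j=\Var(W_j\mid W_{B\setminus j}),\]
and let $c$ be the vector of coefficients in the regression of $W_0$ on $W_B$. We first show that
\begin{equation}\label{eq:self}
\sum_{j\in B}c_j^2d_j\leq48\,d(B)/r.
\end{equation}

Call a node \emph{occupied} if its subtree contains a leaf in $B$. Let $\mathcal F$ be the set of nodes that have exactly one occupied child and no proper ancestor with this property. The root is occupied, and a node at level $H$ has at most one occupied child. Hence every path from the root to a leaf meets $\mathcal F$ exactly once. Put $Q=\sum_{v\in\mathcal F}(r/4)^{\ell_v}$.

For $v\in\mathcal F$, the variable attached to its unoccupied child is independent of $W_B$ and has coefficient $2^{-\ell_v-1}$ in $W_0$. Thus $d(B)\geq rQ/4$.

Choose a leaf $j_v\in B$ below each $v\in\mathcal F$. Put $\tilde c_{j_v}=2^{-\ell_v}$, and let the other entries of $\tilde c$ be zero. If $\bar W_v$ is the average of all leaves below $v$, then
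\[W_0-\tilde c^\top W_B=\sum_{v\in\mathcal F}2^{-\ell_v}(\bar W_v-W_{j_v}).\]
The terms are independent. By symmetry, the variance of $\bar W_v-W_{j_v}$ is at most that of the part of $W_{j_v}$ strictly below $v$, which is at most $\sum_{\ell>\ell_v}r^\ell\leq r^{\ell_v}$. Therefore
\begin{equation}\label{eq:quad}
d(B)+(c-\tilde c)^\top\Sigma_B(c-\tilde c)=\Var(W_0-\tilde c^\top W_B)\leq Q.
\end{equation}
Property $\mathcal P(2)$ gives $\Sigma_B\succeq\frac12\diag(d_j)$, so $\sum_j(c_j-\tilde c_j)^2d_j\leq2Q$.

If $v\in\mathcal F$ is not the root, its sibling is occupied. Comparing $j_v$ with a leaf of $B$ below that sibling gives $d_{j_v}\leq2\sum_{\ell\geq\ell_v}r^\ell\leq4r^{\ell_v}$. The same bound holds if $v$ is the root, since $\Var W_j\leq2$. Hence $\sum_j\tilde c_j^2d_j\leq4Q$. It follows that $\sum_jc_j^2d_j\leq12Q\leq48d(B)/r$, which is \eqref{eq:self}.

The precision matrix of $(W_0,W_B)$ is $\Theta^B+uu^\top/d(B)$, where $u=(1,-c)$. Its diagonal $D$ satisfies $D_{00}=1/d(B)$ and $D_{jj}\geq1/d_j$. So $\Theta^B\preceq2D$, and by \eqref{eq:self},
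\[\frac{uu^\top}{d(B)}\preceq\frac{u^\top D^{-1}u}{d(B)}\,D\preceq(1+48/r)D.\]
Thus $\mathcal P(3+48/r)$ holds, and $3+48/r=3+24\cdot2^k\leq2^{k+5}$.

For the block constants, let $f$ be the coordinate vector of $W_0$. Then $G_f(B)=0$ and $G_f(B\cup0)=1/d(B)$ for every set $B$ of available leaves. If $B$ contains them all, $\mathcal F$ is the whole of level $H$, and \eqref{eq:quad} gives
\[d(B)\leq2^H(r/4)^H=(p-1)^{-k}.\]
If $|B|\leq m-1$, some node at level $\ell=\lceil\log_2m\rceil\leq H$ is unoccupied, so
\[d(B)\geq(r/4)^\ell\geq(2m)^{-(k+1)}.\]
Applying \eqref{eq:block} with $T=\emptyset$ and $U$ the set of all predictors proves the claim. \qed

\end{document}
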